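# A Replica Threshold for Random Clifford+T Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many replicas of a state must be measured jointly to detect a perturbation hidden by $t$ non-Clifford gates. The task, due to Chen, Cotler, Huang and Li, is to distinguish the maximally mixed state on $n$ qubits from $(\mathbb 1+\epsilon UZ^{\otimes n}U^\dagger)/2^n$, where $U$ is a random Clifford circuit interleaved with $t$ $T$ gates. Let $\log(n/\epsilon)\ll t\le\sqrt n$. We prove that the task takes $(4/3)^t/\epsilon^4$ copies, up to a factor $n\,\mathrm{poly}(t)$, for every number of replicas from two to order $nt/(\epsilon^2\log(2/\epsilon))$. With order $nt/\epsilon^2$ replicas, one measurement suffices. Below this threshold, no measurement extracts more $\chi^2$-divergence than Bell sampling on pairs, up to an exponentially small error. We deduce nearly tight bounds on the number of replicas needed for shadow tomography of observables with a given $T$-count.

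## I. Introduction

An experimenter who can measure two copies of a system together can learn some of its properties exponentially faster than one who measures single copies [2, 3]. Pauli observables are the standard example. Their tensor squares commute, so one Bell measurement samples all of them.

Chen, Cotler, Huang and Li [1] showed that no fixed number of replicas suffices in general. They hid a Pauli observable with random Clifford circuits interleaved with non-Clifford gates, using enough gates to form an approximate unitary $2k$-design. This takes at least order $kn$ such gates and requires $k=O(\sqrt n)$. The resulting task is hard with $k$ replicas and easy with $\widetilde O(n^9k^{12})$.

Later work found exact thresholds for other tasks, involving qudit Weyl operators [6] or moments of the state [7, 8]. We return to the original task and treat the number of non-Clifford gates as the parameter. With none, two replicas suffice. How many replicas does each further gate cost? And what does an experimenter gain by having more than two replicas, but too few to make the task easy?

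For up to $\sqrt n$ gates and constant $\epsilon$, we answer both questions. The first $O(\log n)$ $T$ gates require no additional replicas. Once $t\gg\log n$, the number of replicas needed is $\Theta(nt)$, and below that number the experimenter does essentially no better than with two. In particular, $\log^2 n$ gates already defeat order $n\log^2 n$ replicas. Our proofs use no design property.

We state the results and explain the ideas in Section II, apply them to shadow tomography in Section III, and describe the remaining gaps in Section IV. The appendices contain all proofs.

## II. Results on the Replica Threshold

Let $U=V_tTV_{t-1}\cdots TV_0$, where the $V_l$ are independent uniform $n$-qubit Cliffords and $T$ acts on the first qubit. Let $\mathcal D_t$ be the distribution of $O=UZ^{\otimes n}U^\dagger$. For $0<\epsilon\le1$, put
$$\rho_{\rm mm}=\mathbb 1/2^n,\qquad \rho_O=(\mathbb 1+\epsilon O)/2^n,\qquad \Lambda=\log(2/\epsilon).$$
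Logarithms are in base two. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

**Task 1** (RQC testing [1]). *Decide whether an unknown state is $\rho_{\rm mm}$ or $\rho_O$, where $O$ is drawn once from $\mathcal D_t$.*

A $k$-replica protocol measures batches of at most $k$ copies, chooses its measurements adaptively, and keeps only classical data between batches. Let $N_k(t)$ be the fewest copies with which such a protocol succeeds with probability $2/3$ under each hypothesis. Our main regime is
$$C\log(2n/\epsilon)\le t\le\sqrt n.\tag{R}$$

**Theorem 1** (Below the threshold). *Assume (R). For every $k$ with $2\le k\le cnt/(\epsilon^2\Lambda)$,*
$$c\,\frac{(4/3)^t}{\epsilon^4}\ \le\ N_k(t)\ \le\ n\,t^{O(1)}\,\frac{(4/3)^t}{\epsilon^4}.$$

**Theorem 2** (Above the threshold). *For every $t$, one measurement on $O(n(t+1)/\epsilon^2)$ replicas solves Task 1 with probability $9/10$.*

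Theorem 2 is a standard dimension count. The substance is the lower bound in Theorem 1, which follows from a sharper statement about a single measurement.

Call a traceless Hermitian unitary a *reflection*. Expand it in Paulis as $O=\sum_x\widehat O(x)W_x$. Its *Pauli dimension* is the dimension of the $\mathbb F_2$-span of the labels $x$ that occur. Set
$$\xi(O)=\sum_x\widehat O(x)^4,$$
so that $-\log\xi(O)$ is the order-two operator stabilizer entropy of Dowling, Kos and Turkeshi [10].

Given a POVM on $k$ replicas, consider the $\chi^2$-divergence of its outcome on $\rho_{O'}^{\otimes k}$ from its outcome on $\rho_{\rm mm}^{\otimes k}$, averaged over the Clifford conjugates $O'$ of $O$. Let $\chi_k(O)$ be the supremum over POVMs. Bell sampling on $\lfloor k/2\rfloor$ disjoint pairs achieves exactly $(1+\epsilon^4\xi(O))^{\lfloor k/2\rfloor}-1$.

**Theorem 3** (Optimality of Bell sampling). *Write*
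$$\chi_k(O)=\big(1+\epsilon^4\xi(O)\big)^{\lfloor k/2\rfloor}-1+\delta,\qquad\delta\ge0.$$

*(a) If $O$ is any reflection of Pauli dimension at most $n/4$, and $k\le cn/(\epsilon^2\Lambda)$, then $\delta=O(2^{-cn/\Lambda})$.*

*(b) Assume (R). With probability $1-2^{-\Omega(t)}$ over $O\sim\mathcal D_t$, we have $\delta=O(2^{-n/16})$ for all $k\le cnt/(\epsilon^2\Lambda)$.*

The closest result we know is due to Bittel and Leone [11]. They relate the stabilizer entropy of a pure state to the distinguishability of its Clifford orbit from Haar-random states, with a prefactor of up to $2^{k^2/2}$ for $k$ copies. Theorem 3 concerns a different testing problem and has no multiplicative loss.

These results also say where the tasks of [1] lie. With $T$ as the non-Clifford gate, the ensemble assigned there to any fixed level $k\ge2$ is a mixture of the $\mathcal D_t$, with $t=\Theta(n)$ with high probability. Adding gates only makes the task harder. So each of these tasks needs $2^{\Omega(\sqrt n)}$ copies even with order $n^{3/2}$ replicas, and each is easy with $O(n^2)$ replicas.

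Let us explain the proof of Theorem 3. Inside the Clifford orbit we find states consisting of a random classical string $z$ and a quantum register encrypted by the Pauli $W_{Bz}$, where $B$ is a secret matrix. As in quantum data locking [15], we must show that a measurement reveals very little about the secret. We expand $(\mathbb 1+\epsilon O)^{\otimes k}$ in powers of $\epsilon$ and treat low and high degrees separately.

At low degree, the keys of different replicas behave independently. Each surviving Pauli term defines a binary code of length $k$, and terms with non-orthogonal codes exclude one another by anticommutation. An optimal measurement vector must therefore commit to one self-orthogonal code, and the best such code pairs up the replicas. These codes are familiar from the Clifford commutant [12], and anticommutation bounds from [4, 5]. The commitment step adapts the idea of correlation rounding [13, 14].

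At high degree, the keys are no longer independent. There we eliminate the POVM by a trace inequality and bound traces of products of encrypted observables.

## III. Application to Shadow Tomography

Let $\mathcal O_{n,t}$ be the set of observables $UZ^{\otimes n}U^\dagger$, where $U$ is any $n$-qubit Clifford+$T$ circuit with at most $t$ $T$ gates.

**Task 2** (Shadow tomography at $T$-count $t$). *With probability $2/3$, estimate $\operatorname{tr}(O\rho)$ to within $\epsilon/3$ for all $O\in\mathcal O_{n,t}$.*

A protocol for Task 2 solves Task 1. Theorem 3(a) gives the following bound for both.

**Corollary 1.** *For all $t\ge0$ and $k\le cn/(\epsilon^2\Lambda)$,*
$$N_k(t)=\Omega\big(\min\{(4/3)^t/\epsilon^4,\ 2^{cn/\Lambda}\}\big).$$

For Pauli observables ($t=0$), Chen, Gong and Ye [4, Theorem 17] proved the bound $\Omega(\min\{2^n/(k\epsilon^2),\,e^{-6k\epsilon}/(k^3\epsilon^4)\})$. For inverse-polynomial $\epsilon$, Corollary 1 shows that the cost $\epsilon^{-4}$ persists, with no decay in $k$, until $k$ is nearly $n/\epsilon^2$.

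Every observable in $\mathcal O_{n,t}$ is a combination of at most $2^t$ Paulis. For $t=O(\log n)$, two-copy Pauli shadow tomography [4, 5] therefore solves Task 2 with polynomially many copies. For larger $t$ we have the following bound, which is not limited to $t\le\sqrt n$.

**Theorem 4.** *Let $s=\min\{t,\sqrt n\}$. Suppose $s\ge C\log(2n/\epsilon)$ and $t\le2^{c\sqrt n}$. Any $k$-replica protocol for Task 2 with $k\le cnt/(\epsilon^2\Lambda)$ uses $2^{\Omega(s)}$ copies.*

Here the number $M$ of observables satisfies $\log M=O(nt)$. Batches of $O(\epsilon^{-2}\log M)$ copies suffice for sample-efficient shadow tomography of any $M$ observables (see [9, Table 2]). The number of replicas in Theorem 4 is thus optimal up to the factor $\Lambda$.

Li [9] showed that at constant accuracy, the Weyl operators of [6] force batches of size $\Omega(\log M)$. Theorem 4 includes the dependence on accuracy, and it applies to qubit observables with barely more than $\log n$ $T$ gates.

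## IV. Discussion

In regime (R), the copy complexity of RQC testing is nearly constant from two replicas up to the threshold, and then falls to a single measurement. Three gaps remain.

First, the two sides of the threshold differ by the factor $\log(2/\epsilon)$, which comes from a triangle inequality over subsets of replicas. Second, the bounds in Theorem 1 differ by a factor $n\,\mathrm{poly}(t)$. Third, for $t>\sqrt n$ we locate the threshold for worst-case circuits but not for random ones. For random circuits with $t=\Theta(n)$ and constant $\epsilon$, it lies between orders $n^{3/2}$ and $n^2$. We expect $n^2$, but the trace argument in Lemma 8 needs $t^2=O(n)$.

Our upper bounds count copies only. We make no claim about their running time.

## Appendix A: Technical Preliminaries

### 1. Notation

We write $\tau$ for the normalized trace and $\|\cdot\|$ for the operator norm. The Hermitian Paulis satisfy $W_xW_y=(-1)^{[x,y]}W_yW_x$, and $\widehat A(x)=\tau(W_xA)$.

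Cliffords induce all symplectic maps on labels. By Witt's theorem, these maps act transitively on linearly independent tuples with given commutation relations. In particular, a space of labels of dimension $w$, with radical of dimension $\varrho$, can be moved onto $(w+\varrho)/2\le w$ qubits.

Under (R), both $t$ and $n$ are large and $n/\epsilon\le2^{t/C}$. We use this without further comment.

### 2. Normal form

Moving all Cliffords in $U$ to the right shows that $\mathcal D_t$ is the law of $O_t$, where
$$O_0=P_0,\qquad O_l=R_lO_{l-1}R_l^\dagger,\qquad R_l=e^{-i\pi P_l/8}.$$
Here $P_0,\dots,P_t$ are independent uniform signed non-identity Paulis.

Thus $\mathcal D_t$ has support of size at most $(2\cdot4^n)^{t+1}$. It is Clifford invariant, so it is a mixture of uniform distributions on Clifford orbits. Also, $N_k(t)$ is nondecreasing in $t$, since a protocol can apply the same additional random rotations to every copy.

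In the *ideal model*, the labels of $P_0,\dots,P_t$ are linearly independent and their commutation relations are independent fair bits. The two models can be coupled to agree except with probability $2^{t+1-2n}$. To see this, draw labels uniformly from $\mathbb F_2^{2n}$, redrawing zeros. Given $l$ independent labels, the first draw of the next label has uniform commutation relations with them, and lies in their span with probability $2^{l-2n}$.

### 3. The Pauli spectrum

The splitting picture below appears in [10], and the factor $3/4$ per gate is familiar from fourth moments of doped circuits [18].

**Lemma 1.** *In the ideal model, $\xi_l=\xi(O_l)$ satisfies*
$$\mathbb E\,\xi_l=(3/4)^l,\qquad \mathbb E\,\xi_l^2=(1+l/9)(9/16)^l.$$
*For large $t$, we have $\xi_t\ge t^{-O(1)}(3/4)^t$ with probability at least $0.9$.*

*Proof.* Use the labels of $P_0,P_1,\dots$ as a basis, and give label $x$ the weight $p(x)=\widehat O_{l-1}(x)^2$. Let $g\in\mathbb F_2^l$ be the uniform vector recording which earlier Paulis anticommute with $P_l$. Step $l$ leaves $x$ alone if $g\cdot x=0$. Otherwise it splits the weight of $x$ equally between $x$ and a new label. Distinct labels never merge.

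The bits $g\cdot x$ for distinct nonzero $x$ are fair and pairwise independent. With $\xi=\sum p^2$ and $\zeta=\sum p^4$, one step therefore gives
$$\mathbb E\,\xi'=\tfrac34\xi,\qquad \operatorname{Var}\xi'=\tfrac1{16}\zeta,\qquad\mathbb E\,\zeta'=\tfrac9{16}\zeta .$$
From any initial weights, the value of $\xi$ after $s$ steps has mean $(3/4)^s\xi$ and variance $\frac s9(9/16)^s\zeta$. This proves both formulas.

The fraction of labels that split in a step has mean $1/2$, so it is at least $1/4$ with probability at least $1/3$. After $l_0=O(\log t)$ steps there are therefore at least $10t$ labels, with probability at least $0.95$. Each has weight at least $2^{-l_0}$.

Lower all these weights to $2^{-l_0}$, which can only decrease $\xi_t$. The resulting variable has mean at least $4^{-l_0}(3/4)^t$, and its variance is at most $1/90$ of its squared mean. Chebyshev's inequality finishes the proof. ∎

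### 4. Flatness

**Definition 1.** A reflection is *$t$-flat* if it is Clifford conjugate to $O\otimes\mathbb 1$, where $O$ acts on $m\le0.52t$ qubits and has the following property. In its Pauli transfer matrix
$$Q(y,y')=\tau(W_yOW_{y'}O),$$
at most $2^{m-0.07t}$ rows contain an entry of modulus greater than $2^{-t/100}$.

**Lemma 2.** *Under (R), $O_t$ is $t$-flat with probability $1-2^{-\Omega(t)}$.*

*Proof.* Work in the ideal model. For $s\in\mathbb F_2^{l+1}$, let $O_l^s$ be $O_l$ with each $P_i$ replaced by $(-1)^{s_i}P_i$. Put $K_l^s=O_lO_l^s$ and
$$\Sigma_l^0=\sum_s|\widehat K_l^s(0)|^6,\qquad \Sigma_l^1=\sum_s\sum_{x\ne0}|\widehat K_l^s(x)|^6 .$$
We first show that
$$\mathbb E(\Sigma_t^0+\Sigma_t^1)=O((5/4)^t).\tag{1}$$

Write $P=P_l$ and $R=R_l$, and let $g$ be as in Lemma 1. Since $R^{-2}=(\mathbb 1+iP)/\sqrt2$ and $PO_{l-1}^s=O_{l-1}^{s+g}P$,
$$K_l^{(s,0)}=RK_{l-1}^sR^\dagger,\qquad K_l^{(s,1)}=\tfrac1{\sqrt2}R\big(K_{l-1}^s+iK_{l-1}^{s+g}P\big)R .$$
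Suppose a Pauli $W$ has coefficient $a$ in $K_{l-1}^s$ and $b$ in $K_{l-1}^{s+g}$. Its contributions are as follows.

| | to $K_l^{(s,0)}$ | to $K_l^{(s,1)}$ |
|---|---|---|
| $WP=PW$ | $aW$ | $\frac12W\big((a+b)+i(b-a)P\big)$ |
| $WP=-PW$ | $\frac a{\sqrt2}W(1+iP)$ | $\frac1{\sqrt2}W(a+ibP)$ |

Different $W$ contribute to different Paulis. By the parallelogram law and convexity,
$$\Big|\frac{a+b}2\Big|^6+\Big|\frac{a-b}2\Big|^6\le\frac{|a|^6+|b|^6}2 .$$
After summing over $s$, the sixth-power mass of $W$ is thus multiplied by at most $2$ in the first row, and by $1/2$ in the second. For $W\ne\mathbb 1$ the two rows are equally likely. For $W=\mathbb 1$, the mass sent to $P$ is at most $\Sigma^0_{l-1}$. Hence
$$\mathbb E\,\Sigma_l^1\le\tfrac54\,\mathbb E\,\Sigma_{l-1}^1+\mathbb E\,\Sigma_{l-1}^0.\tag{2}$$

Next, $\widehat K_l^s(0)=\sum_x\widehat O_l(x)^2(-1)^{s\cdot x}$ lies in $[-1,1]$. For uniform $s$ it has mean zero and second moment $\xi_l$. Let $M_l$ be its fourth moment, averaged also over the circuit. The vectors $s$ and $s+g$ are independent, so the first row of the table gives
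$$M_l=\tfrac12M_{l-1}+\tfrac1{32}\big(2M_{l-1}+6\,\mathbb E\,\xi_{l-1}^2\big).$$
By Lemma 1, $M_l\le(l+1)^2(9/16)^l$. Therefore $\mathbb E\,\Sigma_l^0\le2(l+1)^2(9/8)^l$, and (2) implies (1).

The commutation matrix is a uniform alternating matrix of size $t+1$. A nonzero vector lies in its kernel with probability $2^{-t}$, so the kernel has expected size at most $3$. Except with probability $2^{-\Omega(t)}$, the kernel thus has dimension at most $0.03t$, and by (1), $\Sigma_t^0+\Sigma_t^1\le2^{0.35t}$. On this event we can move all the $P_i$ onto $m\le0.52t$ qubits.

If $W_y$ has commutation pattern $s$ with the $P_i$, then $O_tW_yO_t=K_t^sW_y$. Each pattern arises from $2^{2m-t-1}$ labels $y$. Hence
$$\sum_{y,y'}Q(y,y')^6\le2^{2m-0.65t}.$$
The number of rows with an entry exceeding $2^{-t/100}$ in modulus is at most $2^{2m-0.59t}\le2^{m-0.07t}$. ∎

## Appendix B: Upper Bounds

In this appendix, $M$ is the size of the support of $\mathcal D_t$, so $\log M=O(n(t+1))$.

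*Proof of Theorem 2.* We count dimensions as in universal compression [16]. Let $\Pi_O$ project onto the eigenvalues at least $\epsilon k/2$ of the sum of $O$ over the $k$ replicas. Hoeffding's inequality gives
$$\tau(\Pi_O)\le e^{-\epsilon^2k/8},\qquad \operatorname{tr}(\Pi_O\rho_O^{\otimes k})\ge1-e^{-\epsilon^2k/8}.$$
Let $\Pi$ project onto the span of the ranges of all the $\Pi_O$. Then $\Pi\ge\Pi_O$ and $\tau(\Pi)\le Me^{-\epsilon^2k/8}$. Measuring $\Pi$ succeeds once $k\ge8\epsilon^{-2}\ln(10M)$. ∎

*Bell sampling and the upper bound in Theorem 1.* Index the Bell basis by $v\in\mathbb F_2^{2n}$. The outcome on $\rho_{\rm mm}^{\otimes2}$ is uniform. On $\rho_O^{\otimes2}$ it has likelihood ratio
$$L_O(v)=1+\epsilon^2\tau(W_vOW_vO^{\mathsf T})=1+\epsilon^2\sum_x\pm\,\widehat O(x)^2(-1)^{[v,x]},$$
where the sign is defined by $W_x^{\mathsf T}=\pm W_x$. By Parseval's identity, the $\chi^2$-divergence is $\epsilon^4\xi(O)$. Since $1+\chi^2$ is multiplicative over independent pairs, this proves $\delta\ge0$ in Theorem 3.

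Because $0\le L_O\le2$,
$$\mathbb E_v\sqrt{L_O}=1-\tfrac12\mathbb E_v(\sqrt{L_O}-1)^2\le1-\epsilon^4\xi(O)/12 .$$
Let $\xi_*=t^{-O(1)}(3/4)^t$ be the bound in Lemma 1. Take $N$ Bell samples, and reject $\rho_{\rm mm}$ if $\prod_iL_O(v_i)\ge1$ for some $O$ in the support with $\xi(O)\ge\xi_*$.

For each such $O$, both error probabilities of its likelihood test are at most $(\mathbb E\sqrt{L_O})^N$, by Markov's inequality. A union bound and Lemma 1 show that $N=\lceil12\ln(10M)/(\epsilon^4\xi_*)\rceil$ suffices. ∎

## Appendix C: Lower Bound Framework

### 1. One measurement

Expand
$$(\mathbb 1+\epsilon O)^{\otimes k}=\mathbb 1+\sum_{j\ge1}A_j,$$
where $A_j$ is $\epsilon^j$ times the sum of the $\binom kj$ placements of $O^{\otimes j}$. For a distribution $\mu$ on reflections and a Hermitian operator $A$ depending on $O$, define
$$\|A\|_\mu^2=\sup_{\text{POVMs }\{M_v\}}\ \mathbb E_{O\sim\mu}\sum_v\frac{\tau(M_vA)^2}{\tau(M_v)} .$$
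This is a seminorm. If $\mu$ is uniform on the orbit of $O$, then $\chi_k(O)=\|\sum_{j\ge1}A_j\|_\mu^2$.

**Lemma 3.**

*(i) $\|A\|_\mu^2\le\mathbb E\,\tau(A^2)$ and $\|A\otimes\mathbb 1\|_\mu=\|A\|_\mu$.*

*(ii) Refining a POVM cannot decrease the sum in the definition.*

*(iii) Let $A$ be a sum of some of the $A_j$. If $\mu$ is uniform on a Clifford orbit and $\nu$ is any distribution on that orbit, then $\|A\|_\mu\le\|A\|_\nu$.*

*Proof.* For (i), use $\tau(MA)^2\le\tau(M)\tau(MA^2)$ and the fact that the normalized partial trace of a POVM is a POVM. Part (ii) is Cauchy–Schwarz. For (iii), conjugating a sample of $\nu$ by a uniform Clifford gives a sample of $\mu$, and any fixed Clifford can be absorbed into the POVM. ∎

Different placements of $O$ are orthogonal with respect to $\tau$. If $k\epsilon^2\le J/8$, we therefore have
$$\Big\|\sum_{j>J}A_j\Big\|_\mu^2\le\sum_{j>J}\binom kj\epsilon^{2j}\le2^{-J}e^{2k\epsilon^2}\le2^{-J/2}.\tag{3}$$
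Under the same condition,
$$\sum_{j\le J}\binom kj\epsilon^j\le\epsilon^{-J}e^{k\epsilon^2}\le2^{\Lambda J},\qquad \sum_{j\le2J}\binom kj\le\epsilon^{-4J}e^{k\epsilon^2}\le2^{4\Lambda J}.\tag{4}$$

### 2. Keyed ensembles

Let $O$ act on $m$ qubits, and put $q=2^m$ and $r=n-m$. For a matrix $B\in\mathbb F_2^{2m\times r}$, define
$$O_B=\sum_{z\in\mathbb F_2^r}W_{Bz}OW_{Bz}\otimes|z\rangle\langle z| .$$
This is obtained from $O\otimes\mathbb 1$ by controlled Pauli gates, so it lies in the same Clifford orbit. The *keyed ensemble* is the law of $O_B$ for uniform $B$.

On $k$ replicas, each $A_j$ is now block diagonal in $\mathbf z=(z_1,\dots,z_k)$. We may discard the off-diagonal blocks of a POVM and refine it into rank-one elements within each block. The quantity to be bounded becomes
$$\mathbb E_{\mathbf z}\sum_vw_v\,\mathbb E_B\langle\psi_v|A_{\mathbf z}|\psi_v\rangle^2,\qquad\text{where}\quad\sum_vw_v|\psi_v\rangle\langle\psi_v|=\mathbb 1/q^k.\tag{5}$$
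Here $\mathbf z$ is uniform and $A_{\mathbf z}$ is the corresponding block. The weights $w_v$ and unit vectors $\psi_v$ may depend on $\mathbf z$.

### 3. Adaptive protocols

We use a version of the martingale argument for learning trees [2, 4] that allows batches of varying size.

**Lemma 4.** *Suppose $\chi_{k'}(O)\le\alpha k'$ for all $k'\le\min\{k,N\}$. Consider a $k$-replica protocol using at most $N$ copies, with transcript distributions $p_0$ on $\rho_{\rm mm}$ and $p_{O'}$ on $\rho_{O'}$. Averaged over the orbit of $O$,*
$$\mathbb E\,d_{\rm TV}(p_{O'},p_0)\le\tfrac16+49\alpha N.$$

*Proof.* Draw the transcript from $p_0$, independently of $O'$. For fixed $O'$, the likelihood ratio $L_s$ after $s$ batches is a martingale. Its increment has conditional variance $L_{s-1}^2$ times the $\chi^2$-divergence of batch $s$. The POVM of that batch is independent of $O'$, so these divergences have expected sum at most $\alpha N$.

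Stop when $|L_s-1|>1/6$. The stopped martingale has variance at most $(7/6)^2\alpha N$, so stopping occurs with probability at most $49\alpha N$. The lemma follows from $d_{\rm TV}=\mathbb E_{p_0}(1-L_{\rm final})_+$. ∎

## Appendix D: Proof of Optimality of Bell Sampling (Theorem 3)

### 1. Low degrees

**Proposition 5.** *Let $\mu$ be uniform on the orbit of a reflection $O$ of Pauli dimension $w\le n/4$. For $J\ge1$ and $K=\sum_{j\le2J}\binom kj$,*
$$\Big\|\sum_{j=1}^JA_j\Big\|_\mu^2\le\big(1+\epsilon^4\xi(O)\big)^{\lfloor k/2\rfloor}-1+24K^22^{-n/8}.$$

We first fix notation. Move $O$ onto $m=\lceil n/2\rceil$ qubits, and let $H\subseteq\mathbb F_2^{2m}$ be the span of its labels. Put $\eta=2^{-n/4}$. Let $S$ be a uniform symplectic map of $\mathbb F_2^{2m}$.

For $\mathbf x\in H^k$, write $W_{S\mathbf x}=\bigotimes_iW_{Sx_i}$ and define the binary code
$$D(\mathbf x)=\{(\varphi(x_1),\dots,\varphi(x_k)):\varphi\in H^*\}\subseteq\mathbb F_2^k .$$
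Write $\mathbf x\perp\mathbf y$ if $D(\mathbf x)$ and $D(\mathbf y)$ are orthogonal. This is equivalent to $\sum_ix_i\otimes y_i=0$.

**Lemma 6.** *Let $X=\mathbb E_S\,g(S)W_{S\mathbf x}$ and $Y=\mathbb E_S\,g'(S)W_{S\mathbf y}$, where $g,g'$ are real functions of $L^2$ norm at most one. If $\mathbf x\perp\mathbf y$, then $X$ and $Y$ commute. Otherwise $\|XY\|\le\eta$.*

*Proof.* Write $\sum_ix_i\otimes y_i=\sum_{a=1}^he_a\otimes e_a'$ with $h\le w$ minimal, so that both tuples $(e_a)$ and $(e'_a)$ are linearly independent. The commutation sign of $W_{S\mathbf x}$ and $W_{S'\mathbf y}$ is
$$\sigma(S,S')=(-1)^{\sum_a[Se_a,S'e'_a]}.$$
This proves the claim when $h=0$.

Let $h\ge1$. The tuple $(Se_a)$ is uniform among independent tuples with its commutation relations. Given its first $a$ vectors, the next has at least $2^{2m-a}-2^a\ge2^{2m-w}$ possible values. The same holds for $(S'e'_a)$.

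Thus $\sigma$ is a submatrix of a $\pm1$ Hadamard matrix of norm $2^{mh}$, with at least $2^{(2m-w)h}$ rows and columns. As a kernel between the uniform probability spaces, it has norm at most $2^{-(m-w)h}\le\eta$.

For unit vectors $\phi,\phi'$,
$$\langle\phi'|XY|\phi\rangle=\mathbb E_{S,S'}\,\sigma(S,S')\,\big\langle g'(S')W_{S'\mathbf y}\phi',\ g(S)W_{S\mathbf x}\phi\big\rangle .$$
Both vector-valued functions have $L^2$ norm at most one, so the modulus is at most $\eta$. ∎

Set $f(0)=1$ and $f(x)=\epsilon^2\widehat O(x)^2$ for $x\ne0$, and let $f(\mathbf x)=\prod_if(x_i)$. In the following sums, $\mathbf x$ has at most $J$ nonzero entries:
$$F=\sum_{\mathbf x}f(\mathbf x)\le K,\qquad \Phi(\psi)=\sum_{\mathbf x}f(\mathbf x)u_\psi(\mathbf x),\qquad u_\psi(\mathbf x)=\mathbb E_S\langle\psi|W_{S\mathbf x}|\psi\rangle^2 .$$

**Lemma 7.** *Every unit vector satisfies $\Phi(\psi)\le(1+\epsilon^4\xi(O))^{\lfloor k/2\rfloor}+23kF\sqrt\eta$.*

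*Proof.* Let $\psi$ maximize $\Phi$, and write $u=u_\psi$. Define $X_{\mathbf x}$ as in Lemma 6, with $g$ the normalization of $S\mapsto\langle\psi|W_{S\mathbf x}|\psi\rangle$, or $g=0$ if that function vanishes. Then $X_{\mathbf x}$ is a Hermitian contraction. By Cauchy–Schwarz, $\langle\phi|X_{\mathbf x}|\phi\rangle^2\le u_\phi(\mathbf x)$ for every unit $\phi$, with equality at $\phi=\psi$.

*Step 1: a weak measurement cannot increase $\Phi$.* Fix $\mathbf y$ and put $Y=X_{\mathbf y}$. Measure $\psi$ with the Kraus operators
$$E_\pm=\big((\mathbb 1\pm Y/2)/2\big)^{1/2}.$$
This gives states $\psi_\pm$ with probabilities $\pi_\pm$, where
$$\frac1{\pi_+}+\frac1{\pi_-}=\frac4{1-u(\mathbf y)/4}\in\Big[4+u(\mathbf y),\ \frac{16}3\Big].$$

If $\mathbf x\perp\mathbf y$, then $X_{\mathbf x}$ commutes with $E_\pm$, and its expectation is preserved on average. Convexity gives $\sum_\pm\pi_\pm u_{\psi_\pm}(\mathbf x)\ge u(\mathbf x)$.

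Suppose instead that $\mathbf x\not\perp\mathbf y$. We can write $\sqrt2E_\pm=\mathbb 1+Yh_\pm(Y)$ with $|h_\pm|\le1/2$. Lemma 6 then gives $\|E_\pm X_{\mathbf x}E_\pm-X_{\mathbf x}/2\|\le\eta$. Hence
$$\sum_\pm\pi_\pm u_{\psi_\pm}(\mathbf x)\ge\Big(\frac{u(\mathbf x)}4-\eta\Big)\Big(\frac1{\pi_+}+\frac1{\pi_-}\Big)\ge u(\mathbf x)+\frac{u(\mathbf x)u(\mathbf y)}4-\frac{16\eta}3 .$$
Summing with weights $f$ and using $\Phi(\psi_\pm)\le\Phi(\psi)$, we obtain
$$u(\mathbf y)\sum_{\mathbf x\not\perp\mathbf y}f(\mathbf x)u(\mathbf x)\le22\eta F.\tag{6}$$

*Step 2: one code carries almost all of $\Phi$.* Call $\mathbf y$ heavy if $u(\mathbf y)\ge\sqrt\eta$. The terms that are not heavy contribute at most $F\sqrt\eta$ to $\Phi(\psi)$.

Let $D$ be the sum of the codes $D(\mathbf y)$ over heavy $\mathbf y$. At most $k$ of these codes generate $D$. By (6), the terms with $D(\mathbf x)\not\subseteq D^\perp$ contribute at most $22kF\sqrt\eta$. Every remaining term has $D(\mathbf x)\subseteq D_0$, where $D_0=D\cap D^\perp$ is self-orthogonal.

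*Step 3: no self-orthogonal code beats pairs.* Let $h=\dim D_0\le\lfloor k/2\rfloor$. After permuting coordinates, $D_0$ has a generator matrix $[\,\mathbb 1\mid G\,]$ with $GG^{\mathsf T}=\mathbb 1$. So $G$ has rank $h$, and $D_0$ has two disjoint information sets $I,I'$.

The tuples with $D(\mathbf x)\subseteq D_0$ form the space $H\otimes D_0$. Restriction to either information set is a bijection from this space onto $H^h$. Since $f\le1$, Cauchy–Schwarz gives
$$\sum_{\mathbf x\in H\otimes D_0}f(\mathbf x)\le\sum_{\mathbf x\in H\otimes D_0}f(\mathbf x_I)f(\mathbf x_{I'})\le\Big(\sum_{x\in H}f(x)^2\Big)^h=\big(1+\epsilon^4\xi(O)\big)^h .$$
Adding the three contributions proves the lemma. ∎

*Proof of Proposition 5.* By Lemma 3(iii), we may use the ensemble $(VOV^\dagger)_B$, where $V$ is a uniform $m$-qubit Clifford inducing $S$. The block in (5) is
$$\sum_{\mathbf x\ne0}\pm\sqrt{f(\mathbf x)}\,(-1)^{\sum_i[Sx_i,Bz_i]}\,W_{S\mathbf x},$$
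where $\mathbf x$ has at most $J$ nonzero entries and the signs $\pm$ do not depend on $B$.

Suppose every set of at most $2J$ of the $z_i$ is linearly independent. Then distinct $\mathbf x$ give distinct characters of $B$. The second moment over $V$ and $B$ in (5) is therefore $\Phi(\psi_v)-1$.

This independence fails with probability at most $K2^{-r}$. For such $\mathbf z$, the sum over $v$ is at most $\tau(A_{\mathbf z}^2)\le K$. Now apply Lemma 7, with $k\le K$ and $r=\lfloor n/2\rfloor\ge n/8$. ∎

### 2. High degrees

In this subsection, assume (R) and let $\nu$ be the keyed ensemble of a $t$-flat reflection. We take $O$, $m$ and $Q$ as in Definition 1.

**Lemma 8.** *Let $\gamma=1/64000$. For $1\le j\le nt/1000$,*
$$\|O_B^{\otimes j}\|_\nu\le2^{-\gamma t\min\{j,n\}} .$$

*Proof.* Put $p=400\lceil j/n\rceil$. Since $t\le\sqrt n$,
$$m(2p+1)\le417t(1+j/n)\le n/2 .$$
In particular $p\le n$ and $r-2mp\ge n/2$.

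*Step 1: eliminating the POVM.* Use (5) with $j$ replicas, and fix $\mathbf z$. On the Hilbert–Schmidt space of matrices, define
$$\mathcal E(X)=\mathbb E_B\,A_{\mathbf z}XA_{\mathbf z},\qquad \Gamma(X)=\sum_vw_v\langle\psi_v|X|\psi_v\rangle\,|\psi_v\rangle\langle\psi_v| .$$
The sum over $v$ in (5) equals $\operatorname{Tr}(\Gamma\mathcal E)$. The map $\mathcal E$ is self-adjoint, and $\Gamma$ is positive semidefinite with trace one. Moreover $\Gamma\le q^{-j}$, because
$$\sum_vw_v|\langle\psi_v|X|\psi_v\rangle|^2\le\sum_vw_v\langle\psi_v|X^\dagger X|\psi_v\rangle=q^{-j}\operatorname{tr}X^\dagger X .$$
As $p$ is even, Jensen's inequality gives
$$(\operatorname{Tr}\Gamma\mathcal E)^p\le\operatorname{Tr}\Gamma\mathcal E^p\le q^{-j}\operatorname{Tr}\mathcal E^p.$$

Conjugation by a unitary $U$ has trace $|\operatorname{tr}U|^2$. Define
$$\Psi(b_1,\dots,b_p)=\Big|\operatorname{tr}\prod_{l=1}^pW_{b_l}OW_{b_l}\Big|^2 .$$
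Averaging over the independent strings $z_i$, and using Jensen's inequality again, yields
$$\|O_B^{\otimes j}\|_\nu^{2p}\le\mathbb E_{B_1,\dots,B_p}\Big(\frac1q\,\mathbb E_z\Psi(B_1z,\dots,B_pz)\Big)^j.\tag{7}$$

*Step 2: averaging over $z$.* Fix $B_1,\dots,B_p$. The vector $(B_lz)_l$ is uniform on a subspace of $\mathbb F_2^{2mp}$. Let $\kappa$ be its codimension. We have $\Psi=\operatorname{Tr}\prod_lQ_{b_l}$, where
$$Q_b(y,y')=(-1)^{[b,y+y']}Q(y,y')$$
is an orthogonal matrix.

Let $\mathcal B$ be the set of exceptional rows in Definition 1, and let $\Pi$ be the coordinate projection onto its complement. Replace the factors $Q_{b_l}$ by $\Pi Q_{b_l}$ one at a time. Each replacement changes the product by a contraction of rank at most $|\mathcal B|$, so the trace changes by at most $p|\mathcal B|$ in total.

The new trace is
$$\sum_{y_1,\dots,y_p\notin\mathcal B}\ \prod_l(-1)^{[b_l,\,y_l+y_{l+1}]}Q(y_l,y_{l+1}),\qquad y_{p+1}=y_1 .$$
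A term survives the average over $z$ only if $(y_l+y_{l+1})_l$ annihilates the subspace. There are at most $q^22^\kappa$ such terms, each of modulus at most $2^{-tp/100}$. If $\kappa\le tp/200$, it follows that
$$\frac1q\,\mathbb E_z\Psi\le p\,2^{-0.07t}+q\,2^{-tp/200}\le2^{-t/20}.$$

*Step 3: large codimension is rare.* If $\kappa\ge a$, the stacked $2mp\times r$ matrix of the $B_l$ has $a$ independent vectors in its left kernel. By a union bound, this has probability at most $2^{(2mp-r)a}\le2^{-na/2}$. Hence
$$\Pr[\kappa>tp/200]\le2^{-ntp/400}\le2^{-tj}.$$
On this event we use $\Psi/q\le q\le2^{0.52t}$.

The right side of (7) is therefore at most $2^{-tj/20}+2^{-0.48tj}\le2^{-tj/40}$. The lemma follows because $j/p\ge\min\{j,n\}/800$. ∎

**Proposition 9.** *For $k\le cnt/(\epsilon^2\Lambda)$ and $1\le i\le n/\Lambda$,*
$$\Big\|\sum_{j\ge i}A_j\Big\|_\nu\le4\cdot2^{-\gamma ti/16}.$$

*Proof.* Set $J=\lfloor\gamma nt/(2\Lambda)\rfloor\ge\gamma nt/(4\Lambda)$. Then $k\epsilon^2\le J/8$ and $k\le(n/\epsilon)^2\le2^{\gamma t/2}$.

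For degrees up to $J$, apply the triangle inequality over placements, Lemma 3(i) and Lemma 8. For degrees above $J$, apply (3). Together with (4), this gives
$$\Big\|\sum_{j\ge i}A_j\Big\|_\nu\le\sum_{j\ge i}(k2^{-\gamma t})^j+2^{\Lambda J-\gamma nt}+2^{-J/4}.$$
The three terms are at most $2\cdot2^{-\gamma ti/2}$, $2^{-\gamma nt/2}$ and $2^{-\gamma nt/(16\Lambda)}$. ∎

### 3. Combining the two ranges

*Proof of Theorem 3(a).* Let $J=\lfloor n/(128\Lambda)\rfloor$. If $J=0$, the claim follows from $\chi_k(O)\le e^{k\epsilon^2}=O(1)$.

Otherwise $k\epsilon^2\le J/8$, and (4) gives $K\le2^{n/32}$. The error in Proposition 5 is then at most $24\cdot2^{-n/16}$. The part of degree at most $J$ has seminorm at most $e^{k\epsilon^2/2}\le2^{J/8}$. By (3), the rest has seminorm at most $2^{-J/4}$. Squaring the triangle inequality gives
$$\delta\le24\cdot2^{-n/16}+3\cdot2^{-J/8}.\qquad∎$$

*Proof of Theorem 3(b).* By Lemma 2, we may assume that $O$ is $t$-flat. Its Pauli dimension is at most $t+1\le n/4$. Take $J=\lfloor n/(128\log(2n/\epsilon))\rfloor\ge1$. Then
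$$K\le(k+1)^{2J}\le(2n/\epsilon)^{4J}\le2^{n/32}.$$
Proposition 5 again has error at most $24\cdot2^{-n/16}$, and the low-degree part has seminorm at most $\sqrt K$.

By (R), $t(J+1)\ge Cn/128$. Proposition 9 with $i=J+1$, together with Lemma 3(iii), bounds the seminorm of the rest by $4\cdot2^{-n}$. Squaring the triangle inequality gives $\delta=O(2^{-n/16})$. ∎

## Appendix E: Proof of Hardness for RQC Testing (Theorem 1)

*Proof of the lower bound in Theorem 1.* Put $\alpha=24\epsilon^4(3/4)^t$. By Lemmas 1 and 2 and Markov's inequality, with probability at least $11/12$ the orbit of $O$ is $t$-flat and satisfies $\epsilon^4\xi(O)\le\alpha$.

Under (R), we have $k\alpha\le1$, and the error in Theorem 3(b) is at most $\alpha$. On these orbits, for every $k'\le k$,
$$\chi_{k'}(O)\le e^{k'\alpha/2}-1+\alpha\le2\alpha k' .$$
By Lemma 4, the two transcript distributions in Task 1 have total variation distance at most $\frac1{12}+\frac16+98\alpha N$. Success requires distance at least $\frac13$, so $N=\Omega(1/\alpha)$. ∎

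*Proof of Corollary 1.* We may assume that $n$ is large. For $t+1\le n/4$, repeat the argument with Theorem 3(a) and
$$\alpha=24\epsilon^4(3/4)^t+O(2^{-cn/\Lambda}).$$
Flatness is not needed. If $N\le1/\alpha$, every batch satisfies $k'\alpha\le1$, which is all the argument requires. Larger $t$ follow from the monotonicity of $N_k(t)$. ∎

## Appendix F: Proof of the Shadow Tomography Bound (Theorem 4)

If $t$ is at most a large constant times $\sqrt n$, apply Theorem 1 with $\lfloor s\rfloor$ gates and adjust the constants. For larger $t$ we take a direct sum of independently keyed observables.

*Construction.* Let $n'=\lfloor n/2\rfloor$ and $t'=\lfloor\sqrt{n'}\rfloor$. After enlarging $C$, the pair $(n',t')$ satisfies (R). Fix a $t'$-flat reflection in the support of $\mathcal D_{t'}$ on $n'$ qubits, written as in Definition 1. Use $h$ of the other qubits as an address, and set
$$O^*=\sum_{a\in\{0,1\}^h}O_{B_a}\otimes|a\rangle\langle a|\otimes\mathbb 1,$$
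where the $B_a$ are independent and uniform.

To bound the $T$-count of $O^*$, choose a spare qubit as a flag. For each address $a$, do the following twice: apply $W_{B_az}$ controlled on the flag, then flip the flag if the address equals $a$. Whatever its initial value, the flag is restored, and $W_{B_az}$ is applied exactly when the address is $a$. This holds up to phases, which cancel under conjugation.

Each controlled operation is a product of at most $2m$ Clifford conjugates of the Toffoli gate. Each flip takes $O(h)$ Toffoli gates, using $O(h)$ borrowed qubits [17, Lemma 7.2]. For $h\le t'$, the $T$-count of $O^*$ is therefore $O(2^ht')$. Since $t\le2^{c\sqrt n}$, we can choose $h\le t'$ with $2^h=\Theta(t/t')$ and $O^*\in\mathcal O_{n,t}$.

*One batch.* Let $k'=\Theta(nt'/(\epsilon^2\Lambda))$ be the largest batch size allowed by Proposition 9 for $(n',t')$. For small $c$, we have $k\le2^hk'/6$. The addresses of the $k$ replicas are classical, independent and uniform under both hypotheses. Except with probability $2^{h-k'}$, no address occurs more than $k'$ times.

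Condition on such addresses. Replace the replicas carrying each address by maximally mixed states, one address at a time. When address $a$ is replaced, the states of all other replicas are independent of $B_a$, so they can be absorbed into the POVM. Proposition 9 with $i=1$, together with $d_{\rm TV}\le\frac12\sqrt{\chi^2}$, bounds the expected change in total variation by $2\cdot2^{-\gamma t'/16}$.

For any POVM, the expected distance between its outcomes on $\rho_{O^*}^{\otimes k}$ and $\rho_{\rm mm}^{\otimes k}$ is thus at most
$$2^h\big(2^{-k'}+2\cdot2^{-\gamma t'/16}\big)=2^{-\Omega(\sqrt n)},$$
where we used $2^h\le2^{c\sqrt n}$ with $c$ small compared with $\gamma$.

*Many batches.* Replace the batches by maximally mixed states in chronological order. At each replacement, the earlier transcript, and hence the current POVM, is independent of $O^*$. After $N$ batches, the expected transcript distance is at most $N2^{-\Omega(\sqrt n)}$.

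A protocol for Task 2 distinguishes the two states, because $\operatorname{tr}(O^*\rho_{O^*})=\epsilon$ while every expectation vanishes on $\rho_{\rm mm}$. Hence $N=2^{\Omega(\sqrt n)}$. ∎
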